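\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\km}{k\mbox{-}\min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Med}{\operatorname{Med}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{A short proof of the quantile estimates\\ for order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider $n$ independent non-negative random variables with distribution functions
$F_1,\ldots,F_n$, and assume that the odds $F_i/(1-F_i)$ at least double when the argument
is multiplied by a fixed $K>1$. Litvak and Tikhomirov proved that the $k$-th smallest of the
variables is typically comparable to the quantile of order $(k-1/2)/n$ of
$\frac1n\sum_{i=1}^n F_i$. We deduce their theorem from one elementary inequality for exponential
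moments. The same argument gives the optimal exponent in both deviation bounds and places the median
within a factor $K^2$ of the quantile.
\end{abstract}

\section{Introduction}

This note gives a short proof of a theorem of Litvak and Tikhomirov \cite{LT} on order statistics
of independent random variables with possibly different distributions. Background on this setting
can be found in \cite[Chapter~5]{DN}, and an application to signal approximation in \cite{LT-KL}.

We write $\km_{i\leq n}a_i$ for the $k$-th term in the non-decreasing rearrangement of
$a_1,\ldots,a_n$. Following \cite{LT}, we fix $K>1$ and consider non-negative random variables whose
cumulative distribution function (cdf) $G$ satisfies
\begin{equation}\label{cond}
  \frac{G(Ks)}{1-G(Ks)}\geq \frac{2\,G(s)}{1-G(s)}\qquad\mbox{for every } s>0,
\end{equation}
where $1/0=\infty$. For instance, absolute values of log-concave variables have this property with
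$K=3$ \cite[Lemma~2.1]{LT}.

Suppose that $X_1,\ldots,X_n$ are independent variables of this kind. Let $Y=\km_{i\leq n}X_i$, and let
$q$ be a quantile of order $(k-1/2)/n$ of the average of their cdf's. Theorem~3.1 of \cite{LT} asserts that
\begin{equation}\label{old}
\begin{aligned}
  \PP\{Y<tq\}&\leq 4\,t^{1/(4\ln K)} &&\mbox{for } 0<t<K^{-5},\\
  \PP\{Y>tq\}&\leq 4\,t^{-1/(6\ln K)} &&\mbox{for } t>K^{5},
\end{aligned}
\end{equation}
and that $K^{-10}q\leq \Med(Y)\leq K^{13}q$. Under the same assumptions, Theorem~\ref{main} below
gives \eqref{old} with both $1/4$ and $1/6$ replaced by $\ln 2$, for all $0<t\leq 1$ and all $t\geq 1$
respectively, together with
$$
  K^{-2}q\leq \Med(Y)\leq K^{2}q.
$$
Since $\ln 2>1/4$, it contains the whole theorem of \cite{LT}. The constant $\ln 2$ cannot be
increased (Remark~\ref{sharp}).

The only earlier proof known to us is the one in \cite{LT}. It counts the $X_i$'s below a given level,
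splits the indices into two groups according to whether the cdf is close to $1$, and distinguishes
two cases in each group, one of them handled by Chebyshev's inequality. This is done separately
for the two tails, with different parameters. We keep the counting and the iteration of
\eqref{cond} from that proof. Our observation is that \eqref{cond} bounds by $1$ the product of two
exponential moments of the count, taken at two levels (Lemma~\ref{product}). Markov's inequality for one
factor and Bernoulli's inequality for the other give one tail, and exchanging the factors gives the
other tail. No splitting of the indices is needed. The use of exponential moments is the
classical method of Bernstein and Chernoff \cite{Ch}, and the lemma was suggested by the
standard fact that exponential tilting multiplies the odds of a Bernoulli variable by a constant.

Let us mention some related work. Sen \cite{Sen} used a theorem of Hoeffding \cite{H} to compare $Y$
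with the $k$-th order statistic of an i.i.d.\ sample from the averaged distribution. Gordon, Litvak,
Sch\"utt and Werner \cite{GLSW1,GLSW2} estimated moments of $Y$, under other assumptions, with a
logarithmic loss in $k$. A lower bound for the median without independence, in terms of truncated
variables, is obtained from Markov's inequality in \cite[Lemma~4.3]{LT-KL}. Xia \cite{X} applied
Hoeffding's exponential inequality to the same count; his bounds involve increments of the averaged cdf
and are aimed at $k$ close to $n/2$.

\section{Notation and preliminaries}

A number $q$ is a quantile of order $r\in(0,1)$ of a cdf $G$ if $G(q-)\leq r\leq G(q)$. A median is a
quantile of order $1/2$. Quantiles need not be unique, and our statements hold for every choice of them.

Given random variables $X_1,\ldots,X_n$ with cdf's $F_1,\ldots,F_n$, and $1\leq k\leq n$, put
$$
  F:=\frac1n\sum_{i=1}^n F_i,\qquad Y:=\km_{1\leq i\leq n}X_i,\qquad
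  N(s):=\sum_{i=1}^n\chi_{\{X_i\leq s\}},
$$
where $\chi$ denotes the indicator of an event. Thus $Y\leq s$ if and only if $N(s)\geq k$.
Since $\E N(s)=nF(s)$, for any quantile $q$ of order $(k-1/2)/n$ of $F$ we have
\begin{equation}\label{mean}
  \E N(s)\leq k-\tfrac12\quad\mbox{if } s<q,\qquad\qquad
  \E N(s)\geq k-\tfrac12\quad\mbox{if } s>q.
\end{equation}

Let $\lambda\geq 1$. Bernoulli's inequality $\lambda^m\geq 1+(\lambda-1)m$ holds for all integers $m$,
including negative ones, because outside $(0,1)$ the convex function $x\mapsto\lambda^x$ lies above its
secant through $x=0$ and $x=1$. Hence, for every bounded integer-valued random variable $Z$,
\begin{equation}\label{bern}
  \E Z\geq \frac12\qquad\mbox{implies}\qquad \E\lambda^Z\geq\frac{\lambda+1}{2}.
\end{equation}

\section{Main result}

We now state and prove the theorem in its strengthened form.

\begin{theo}\label{main}
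Let $K>1$ and $1\leq k\leq n$. Assume that $X_1,\ldots,X_n$ are independent and non-negative, and that
their cdf's $F_1,\ldots,F_n$ satisfy \eqref{cond}. Let $Y=\km_{i\leq n}X_i$, and let $q$ be a quantile
of order $(k-1/2)/n$ of $F=\frac1n\sum_{i=1}^nF_i$. Then for every integer $\ell\geq 0$,
\begin{equation}\label{tails}
  \PP\{Y<K^{-\ell}q\}\leq\frac{2}{2^\ell+1}\qquad\mbox{and}\qquad
  \PP\{Y>K^{\ell}q\}\leq\frac{2}{2^\ell+1}.
\end{equation}
Consequently, for every $t\geq 1$,
\begin{equation}\label{power}
  \PP\{Y<q/t\}\leq 4\,t^{-\ln 2/\ln K}\qquad\mbox{and}\qquad
  \PP\{Y>tq\}\leq 4\,t^{-\ln 2/\ln K},
\end{equation}
and every median of $Y$ satisfies $K^{-2}q\leq\Med(Y)\leq K^2q$.
\end{theo}

Independence and condition \eqref{cond} enter only through the following lemma.

\begin{lem}\label{product}
Under the assumptions of the theorem, let $s>0$, $u=K^\ell s$ and $\lambda=2^\ell$, where
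$\ell\geq0$ is an integer. Then
$$
  \E\lambda^{N(s)}\cdot\E\lambda^{-N(u)}\leq 1.
$$
\end{lem}

\begin{proof}
Put $a_i=F_i(s)$ and $b_i=F_i(u)$. Then
$$
  b_i(1-a_i)\geq\lambda\, a_i(1-b_i).
$$
Indeed, this is trivial if $b_i=1$, and otherwise it is the $\ell$-fold iterate of \eqref{cond} with the
denominators cleared. Therefore
$$
  (1-a_i+\lambda a_i)\Bigl(1-b_i+\frac{b_i}{\lambda}\Bigr)
  =1-\Bigl(1-\frac1\lambda\Bigr)\bigl(b_i(1-a_i)-\lambda\, a_i(1-b_i)\bigr)\leq 1.
$$
By independence, the product of the left-hand sides over $i\leq n$ is equal to
$\E\lambda^{N(s)}\cdot\E\lambda^{-N(u)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $q\geq 0$, and let $s$, $u$, $\lambda$ be as in the lemma. Each of the two chains below uses,
in this order, Markov's inequality, Lemma~\ref{product} and \eqref{bern}.

If $u<q$, then $\E(k-N(u))\geq 1/2$ by \eqref{mean}, so
$$
  \PP\{Y\leq s\}=\PP\{N(s)\geq k\}\leq\E\lambda^{N(s)-k}
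  \leq\frac{1}{\E\lambda^{k-N(u)}}\leq\frac{2}{\lambda+1}.
$$
If $s>q$, then $\E(N(s)-k+1)\geq 1/2$ by \eqref{mean}, so
$$
  \PP\{Y>u\}=\PP\{N(u)\leq k-1\}\leq\E\lambda^{k-1-N(u)}
  \leq\frac{1}{\E\lambda^{N(s)-k+1}}\leq\frac{2}{\lambda+1}.
$$
Letting $u\uparrow q$ in the first chain and $s\downarrow q$ in the second, we obtain \eqref{tails}.
(For $q=0$ the first bound in \eqref{tails} is trivial, as $Y\geq0$.)

To get \eqref{power}, apply \eqref{tails} with $\ell=\lfloor \ln t/\ln K\rfloor$, for which
$K^\ell\leq t$ and $2^{\ell}\geq\frac12\,t^{\ln2/\ln K}$. Finally, for $\ell=2$ both probabilities in
\eqref{tails} are at most $2/5<1/2$, so no median of $Y$ lies outside $[K^{-2}q,K^2q]$.
\end{proof}

\begin{rem}\label{sharp}
Let $\alpha=\ln2/\ln K$, $n=k=1$ and $F_1(s)=s^\alpha/(1+s^\alpha)$ for $s\geq 0$. Then \eqref{cond}
holds with equality, $q=1$, and for every $t\geq1$,
$$
  \PP\{Y<q/t\}=\PP\{Y>tq\}=\frac{1}{t^\alpha+1}.
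$$
For a given $t$, the same values occur for arbitrary $k\leq n$: add $k-1$ variables identically equal
to $1/(2t)$ and $n-k$ variables identically equal to $2t$ (constants satisfy \eqref{cond}).
Thus the exponent in \eqref{power} is optimal, and the bounds \eqref{tails} are sharp up to a factor of $2$.
\end{rem}

\begin{thebibliography}{9}

\bibitem{Ch}
H.~Chernoff, \emph{A measure of asymptotic efficiency for tests of a hypothesis based on the sum of
observations}, Ann. Math. Statist. 23 (1952), 493--507.

\bibitem{DN}
H.~A.~David and H.~N.~Nagaraja, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\bibitem{GLSW1}
Y.~Gordon, A.~E.~Litvak, C.~Sch\"utt and E.~Werner, \emph{On the minimum of several random variables},
Proc. Amer. Math. Soc. 134 (2006), 3665--3675.

\bibitem{GLSW2}
Y.~Gordon, A.~E.~Litvak, C.~Sch\"utt and E.~Werner, \emph{Uniform estimates for order statistics and
Orlicz functions}, Positivity 16 (2012), 1--28; arXiv:0809.2989.

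\bibitem{H}
W.~Hoeffding, \emph{On the distribution of the number of successes in independent trials},
Ann. Math. Statist. 27 (1956), 713--721.

\bibitem{LT}
A.~E.~Litvak and K.~Tikhomirov, \emph{Estimates for order statistics in terms of quantiles},
Zap. Nauchn. Sem. POMI 457 (2017), 265--275; J. Math. Sci. (N.Y.) 238 (2019), 523--529;
arXiv:1901.07398.

\bibitem{LT-KL}
A.~E.~Litvak and K.~Tikhomirov, \emph{Order statistics of vectors with dependent coordinates, and the
Karhunen--Lo\`eve basis}, Ann. Appl. Probab. 28 (2018), 2083--2104; arXiv:1609.02126.

\bibitem{Sen}
P.~K.~Sen, \emph{A note on order statistics for heterogeneous distributions},
Ann. Math. Statist. 41 (1970), 2137--2139.

\bibitem{X}
D.~Xia, \emph{Non-asymptotic bounds for percentiles of independent non-identical random variables},
arXiv:1808.07997.

\end{thebibliography}

\end{document}
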